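# LOWER BOUNDS FOR PERIODOGRAM-BASED INFERENCE ON FRACTAL GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

A centred stationary Gaussian process, with spectral density comparable to $(1+|\lambda|)^{-1-\alpha}$, $0<\alpha<2$, is observed in the continuum on a fixed interval. Chan, Hall and Poskitt estimate the fractal index $\alpha$ from $k$ ordinates of the semiperiodogram, with asymptotic variance $\pi^2/(2k)$. We show that the local asymptotic minimax risk for those data is at least $2/k$, and that when $\alpha>1$ the same bound holds for the corresponding ordinates of the full periodogram. Under a second-order spectral condition, and for sufficiently widely spaced frequencies, these bounds are attained. The exact constant for the full periodogram is then 1 for $\alpha<1$, 2 for $\alpha>1$, and an explicit Gaussian average at $\alpha=1$. If the periodogram is known at every frequency, the smoother processes become the favourable ones. For $\alpha>1$ it determines the trace up to countably many possibilities, and yields the semiperiodogram with normalized error tending to zero. For $\alpha\le1$ the conditional law of the trace has no atoms, and every reconstruction of the semiperiodogram has almost surely unbounded normalized error.

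*Key words and phrases.* Fisher information, fractal index, leakage, minimax bound, phase retrieval, semiperiodogram.

## 1. Introduction.

**1.1. Motivation.** For a process $X$ observed on $[-1,1]$, put
$$F(z)=\int_{-1}^1X(t)e^{izt}\,dt,$$
and write $F(\omega)=A(\omega)+iB(\omega)$ for real $\omega$. The periodogram is $I=A^2+B^2$, and the semiperiodogram is $J=A^2$.

Chan, Hall and Poskitt (1995) found that when the fractal index $\alpha$ exceeds 1, the mean of $I$ decays like $\omega^{-2}$ whatever the value of $\alpha$. They therefore discarded the sine component and regressed $\log J$ on log frequency. With $k$ frequencies their estimator has asymptotic variance $\pi^2/(2k)$. They noted that weighting and phase averaging can lower the constant, but did not pursue efficiency.

Two questions remain. How far can the constant be lowered, by any method? And does the periodogram really lose what the semiperiodogram retains, or merely conceal it from a regression?

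**1.2. Spectral conditions.** Throughout, $X$ is a centred stationary Gaussian process with continuous paths and covariance $\gamma(t)=\int e^{i\lambda t}f(\lambda)\,d\lambda$. With $\langle\lambda\rangle=(1+\lambda^2)^{1/2}$, we assume that
$$C^{-1}\langle\lambda\rangle^{-1-\alpha}\le f(\lambda)\le C\langle\lambda\rangle^{-1-\alpha},\qquad 0<\alpha<2.\tag{1.1}$$
Then $\gamma(0)-\gamma(t)\asymp|t|^\alpha$ near zero, and the graph has dimension $2-\alpha/2$ [Adler (1981)]. To identify exact constants we also assume that, for some $c,\beta>0$,
$$f(\lambda)=c\lambda^{-1-\alpha}\{1+O(\lambda^{-\beta})\},\qquad\lambda\to\infty.\tag{1.2}$$
These conditions take the place of the covariance conditions of Chan, Hall and Poskitt. Both sets cover the Matérn and powered exponential models.

**1.3. Summary.** Theorems 2.1–2.3 concern $k$ ordinates. They give lower bounds under (1.1), and exact constants when (1.2) holds as well and the frequencies are widely spaced. Theorems 2.4 and 2.5 concern the whole periodogram and need only (1.1). They show that the semiperiodogram can be recovered asymptotically from the periodogram precisely when $\alpha>1$, which is the range where log-periodogram regression fails. Results are stated in Section 2 and proved in Section 3.

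**1.4. Earlier work.** Gneiting, Ševčíková and Percival (2012) survey estimators of fractal dimension. Local asymptotic normality for complete data on a grid is established by Brouste and Fukasawa (2018) and Simas and Wallin (2026).

The closest frequency-domain results concern the memory parameter $d$, which corresponds to $(1+\alpha)/2$. The local Whittle estimator has variance constant 1 on our scale in the stationary case [Robinson (1995)], and Giraitis, Robinson and Samarov (1997) give lower bounds on rates. Phillips and Shimotsu (2004) show that the untapered estimator is inconsistent for $d>1$ and mixed normal at $d=1$. Remedies include tapering [Velasco (1999)] and correcting the Fourier transform [Shimotsu and Phillips (2005); Abadir, Distaso and Giraitis (2007)]. These use more than the raw periodogram ordinates. We borrow the Whittle equation and the endpoint correction from this literature, which also makes our constants for Gaussian data, and for $\alpha<1$, the expected ones. To our knowledge the information in raw periodogram ordinates for $\alpha\ge1$ has not been determined before.

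Recovering a function from its Fourier modulus is the phase retrieval problem. For compactly supported functions, the nontrivial ambiguities come from reflecting zeros of the transform in the real axis [Akutowicz (1956); Walther (1963); Hofstetter (1964)]. The use of endpoint behaviour to locate zeros is classical; see Klibanov, Sacks and Tikhonravov (1995). Huang, Eldar and Sidiropoulos (2016) obtain uniqueness by adding a dominant impulse, and Theorem 2.4 applies that principle with an endpoint of the trace as the impulse.

This deterministic theory lists the functions with a given periodogram. It does not say how a Gaussian law is distributed among them, and so does not yield Theorem 2.5. Our proof of that result compares conditioned measures through multiplication by a rational function, a device used for determinantal processes by Bufetov (2018).

## 2. Main results.

**2.1. Local risk.** We use the frequencies of Chan, Hall and Poskitt, $\omega_j=2\pi mj$ for $1\le j\le k$. We assume throughout that the integer $m=m(k)\ge1$ satisfies $\log m=o(k^{1/2})$. Write $A_j=A(\omega_j)$, and similarly $B_j$, $I_j$, $J_j$. Let $\Omega$ be the geometric mean of the $\omega_j$, and put $y_j=\log(\omega_j/\Omega)$. Then
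$$\sum y_j=0,\qquad\sum y_j^2\sim k,\qquad y_j=\log(j/k)+O(1).$$

The spectral density
$$f_u(\lambda)=f(\lambda)(\Omega/\langle\lambda\rangle)^u$$
has index $\alpha+u$. For $|u|\le rk^{-1/2}$ we have $\Omega^u\to1$, so $f_u$ inherits (1.1), and (1.2) if assumed, with uniform constants. If $f=c\langle\lambda\rangle^{-1-\alpha}$, then every $f_u$ is a Matérn density.

For a given type of data, define
$$\mathcal R_k(r)=\inf_{\check\alpha}\ \sup_{|u|\le rk^{-1/2}}kE_u(\check\alpha-\alpha-u)^2,$$
where $\check\alpha$ ranges over measurable functions of those data and may depend on $f$. Put
$$\underline v=\lim_{r\to\infty}\liminf_{k\to\infty}\mathcal R_k(r),\qquad\overline v=\lim_{r\to\infty}\limsup_{k\to\infty}\mathcal R_k(r).$$

**2.2. Lower bounds.**

**THEOREM 2.1.** *Assume (1.1).*

(i) *For the data $(A_j,B_j)_{j\le k}$, and hence also for $(I_j)_{j\le k}$, we have $\underline v\ge1$.*

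(ii) *For the data $(J_j)_{j\le k}$, we have $\underline v\ge2$.*

(iii) *If $\alpha>1$, then for the data $(I_j)_{j\le k}$ we have $\underline v\ge2$. This remains true if $\Delta=X(1)-X(-1)$ is also observed.*

Part (i) covers all phase-averaged and weighted versions of the semiperiodogram estimator at these frequencies.

**2.3. Attainment.** Given statistics $Q_j>0$, let $\tilde\alpha$ be the root in $a$ of
$$\sum_j y_je^{(a+1)y_j}Q_j=0,\tag{2.1}$$
truncated to $[0,2]$. The left side is increasing in $a$. Put $R_j=\omega_jI_j^{1/2}$, $\bar R=k^{-1}\sum R_j$ and $\bar b=k^{-1}\sum\omega_jB_j$.

**THEOREM 2.2.** *Assume (1.1) and (1.2). There is $q=q(\alpha,\beta)$ such that, if $m\ge k^q$, then in each case below*
$$kE_u(\tilde\alpha-\alpha-u)^2\to v$$
*uniformly in $|u|\le rk^{-1/2}$, for every $r$. Consequently $\underline v=\overline v=v$.*

| Case | Data | Range | $Q_j$ | $v$ |
|---|---|---|---|---|
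| (a) | $J_j$ | $0<\alpha<2$ | $J_j$ | 2 |
| (b) | $A_j,B_j$ | $0<\alpha<2$ | $A_j^2+(B_j-\bar b/\omega_j)^2$ | 1 |
| (c) | $I_j$ | $0<\alpha<1$ | $I_j$ | 1 |
| (d) | $I_j$ | $1<\alpha<2$ | $(R_j-\bar R)^2/\omega_j^2$ | 2 |

At $\alpha=1$ the information in the periodogram is random. Let $N$ be a complex variable with independent standard normal real and imaginary parts. For real $\nu$, define $\chi_\nu$ and $\iota$ by
$$\chi_\nu(|\nu+N|)=E\big(\tfrac12|N|^2-1\,\big|\,|\nu+N|\big),\qquad\iota(\nu)=E\chi_\nu(|\nu+N|)^2.$$
Thus $\iota$ is the Fisher information for log variance in the Rice distribution.

**THEOREM 2.3.** *Assume (1.1) and (1.2) with $\alpha=1$, and let $m\ge k^q$ for a sufficiently large $q$. Put $\sigma^2=2\pi c$. Then, for the data $(I_j)_{j\le k}$,*
$$\underline v=\overline v=E\{1/\iota(\Delta/\sigma)\}\in(1,\infty),$$
*where $\Delta$ is normal with mean zero and variance $2\{\gamma(0)-\gamma(2)\}$.*

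**2.4. The periodogram at all frequencies.** For a function $x$ on $[-1,1]$, write $\hat x(z)=\int_{-1}^1x(t)e^{izt}dt$ and $J_x=(\operatorname{Re}\hat x)^2$. The minimum-phase reconstruction $Y$ is defined from $I$ alone by
$$\hat Y(z)=\exp\left\{-iz+\frac z{\pi i}\int_0^\infty\frac{\log I(\omega)}{\omega^2-z^2}\,d\omega\right\},\qquad\operatorname{Im}z>0.\tag{2.2}$$
In the next two theorems, $\omega\to\infty$ through multiples of $2\pi$. The factor $\omega^{1+\alpha}$ normalizes $J(\omega)$ to have mean of order one.

**THEOREM 2.4.** *Assume (1.1) with $1<\alpha<2$. With probability 1, $Y$ differs from one of the four functions $\pm X(\pm t)$ by a continuously differentiable function, and*
$$\omega^{1+\alpha}|J(\omega)-J_Y(\omega)|=o(\omega^{-1/2}).$$
*The conditional law of the trace given $I$ is almost surely purely atomic.*

**THEOREM 2.5.** *Assume (1.1) with $0<\alpha\le1$. For any measurable functionals $\Psi_\omega$ of the whole periodogram,*
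$$\limsup_{\omega\to\infty}\omega^{1+\alpha}|J(\omega)-\Psi_\omega(I)|=\infty\quad\text{with probability }1.$$
*The conditional law of the trace given $I$ almost surely has no atoms.*

**2.5. Discussion.** In the setting of Theorem 2.2, the constant $\pi^2/2$ can be reduced to 2 using the semiperiodogram, and no further. For $\alpha<1$, discarding the sine component costs half the information. For $\alpha>1$ the raw periodogram is exactly as informative as the semiperiodogram. Its information then comes from the sine component, and the proof shows that the cosine component contributes a negligible amount.

This does not conflict with Theorem 2.4, which uses intermediate frequencies. Since $I$ is the transform of a function supported on $[-2,2]$, its values at all multiples of $\pi/2$ suffice there.

At the unit root, Phillips and Shimotsu (2004) obtain a limiting variance below 1 on our scale. Theirs is a pointwise limit, whereas Theorem 2.3 measures risk over a neighbourhood.

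Theorem 2.1 allows $m=1$, but we prove attainment only for widely spaced frequencies, and we do not treat aliasing. Cases (c) and (d) presuppose that the side of 1 on which $\alpha$ lies is known. The estimator used for Theorem 2.3 is local and depends on $c$.

## 3. Proofs.

Put $s=(1+\alpha)/2$, and let $\|\cdot\|_{HS}$ be the Hilbert–Schmidt norm. Let $H$ be the Cameron–Martin space of the trace; see Bogachev (1998) for the standard Gaussian facts used below. Its complexification consists of the restrictions to $[-1,1]$ of the functions
$$\int e^{i\lambda t}g(\lambda)f(\lambda)^{1/2}d\lambda,\qquad g\in L^2,\tag{3.1}$$
with the quotient norm. By (1.1), $H$ is the Sobolev space $H^s(-1,1)$, with an equivalent norm.

**3.1. Proof of Theorem 2.1.** Define
$$\varepsilon_j=\omega_j^{1-s},\qquad\xi_j=\omega_j^sA_j,\qquad\eta_j=\omega_j^s(B_j+\Delta/\omega_j),\qquad\eta_0=\Delta.$$
Then
$$R_j^2=\varepsilon_j^2\xi_j^2+(\Delta-\varepsilon_j\eta_j)^2.\tag{3.2}$$
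The vectors $\xi=(\xi_1,\dots,\xi_k)$ and $\eta=(\eta_0,\dots,\eta_k)$ depend on the even and odd parts of $X$, respectively, and so are independent. Let $\Sigma$ be the covariance matrix of $Z=(\xi,\eta)$. Put
$$a_j(\lambda)=\int_{-1}^1\cos(\lambda t)\cos(\omega_jt)\,dt=\frac{2\lambda\sin\lambda}{\lambda^2-\omega_j^2}.$$
The two blocks of $\Sigma$ are the Gram matrices in $L^2(0,\infty)$ of
$$\phi_j=\omega_j^sa_j(2f)^{1/2}\qquad\text{and of}\qquad\psi_0=2(2f)^{1/2}\sin\lambda,\quad\psi_j=(\lambda/\omega_j)\phi_j.$$
Since $\sin\lambda=\sin(\lambda-\omega_j)$, condition (1.1) gives
$$\phi_j^2+\psi_j^2\le C(\lambda/\omega_j)^{1-\alpha}\langle\lambda-\omega_j\rangle^{-2},\qquad j\ge1.\tag{3.3}$$
When working under $f_u$ we replace $f,\alpha,c$ by $f_u,\alpha+u,c\Omega^u$ in this notation. All estimates are uniform in $|u|\le rk^{-1/2}$.

**LEMMA 3.1.** *Under (1.1), the diagonal entries of $\Sigma$ and the operator norm of $\Sigma^{-1}$ are bounded. Suppose also that (1.2) holds and $m\ge k^q$ with $q$ large enough. Then the law of $Z$ is within $o(k^{-1})$ in total variation of the law under which its components are independent, $\Delta$ keeps its distribution, and the others are $N(0,2\pi c)$.*

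**PROOF.** The diagonal bound follows from (3.3), because $|1-\alpha|<1$. Given real vectors $b$ and $d$, the function
$$h(t)=\tfrac12d_0t+\sum_{j\ge1}\omega_j^{-s}(b_j\cos\omega_jt+d_j\sin\omega_jt)$$
has coordinates $(\xi,\eta)=(b,d)$. Restriction from the periodic Sobolev space to $H^s(-1,1)$ is bounded, so $\|h\|_H^2\le C(|b|^2+|d|^2)$. Every continuous linear functional $\Lambda$ satisfies $\Lambda(h)^2\le\|h\|_H^2\operatorname{var}\Lambda(X)$. Taking $\Lambda=b\cdot\xi+d\cdot\eta$ bounds $\Sigma^{-1}$.

Now assume (1.2). Outside the interval $|\lambda-\omega_j|\le\omega_j^{1/2}$, the integrals of $\phi_j^2$, $\psi_j^2$ and $a_j^2$ are $O(\omega_j^{-1/2})$. Inside it, the integral of $\psi_0^2$ is $O(\omega_j^{-1/2})$, while both $\phi_j$ and $\psi_j$ equal
$$(2c)^{1/2}a_j\{1+O(\omega_j^{-\beta}+\omega_j^{-1/2})\}.$$
Plancherel's identity gives $\int_0^\infty a_ia_j=\pi\delta_{ij}$. Hence each entry of $\Sigma$ is within $O(m^{-\kappa})$ of its value under the independent law, where $\kappa=\min(\beta,1/4)$. By the Gaussian entropy formula and Pinsker's inequality, the total variation distance is $O(km^{-\kappa})$. Take $q>2/\kappa$. □

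For a polynomial vector field $V$ on $\mathbb R^{2k+1}$, put $\delta(V)=Z^T\Sigma^{-1}V-\operatorname{div}V$, with $V$ evaluated at $Z$. Gaussian integration by parts gives $E\{g\,\delta(V)\}=E(V\cdot\nabla g)$ for smooth compactly supported $g$. It also gives, using Lemma 3.1 for the inequality,
$$E\delta(V)^2=E(V^T\Sigma^{-1}V)+E\operatorname{tr}\{(\nabla V)^2\}\le CE|V|^2+E\|\nabla V\|_{HS}^2.\tag{3.4}$$

Let $S=S_\xi+S_\eta$ be the score for $u$, split into the scores of the two blocks. In differentiating at a given $u$, we hold fixed the normalization that defines $Z$. Put
$$\ell(\lambda)=\log(\Omega/\langle\lambda\rangle),\qquad\ell_j=\ell(\omega_j),\qquad\ell_0=0,\qquad V_0=\sum_{j\ge1}\ell_j\xi_j\,\partial_{\xi_j}.$$
Since $\ell_j=-y_j+O(j^{-2})$, we have $\sum\ell_j^2\sim k$.

**LEMMA 3.2.** *Under (1.1), $ES_\xi^2\sim ES_\eta^2\sim k/2$ and $E\{2S_\xi-\delta(V_0)\}^2=o(k)$.*

**PROOF.** Work in either block. Let $\Phi$ be the operator whose columns are the $\phi_j$, or the $\psi_j$. Then $\Sigma=\Phi^*\Phi$, and its derivative in $u$ is $\dot\Sigma=\Phi^*\ell\Phi$. Write $\ell\Phi=\Phi L+\mathcal E$, where $L=\operatorname{diag}(\ell_j)$.

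We have $|\ell(\lambda)-\ell_j|\le|\log(\lambda/\omega_j)|$ for $j\ge1$. By (3.3), the $j$th column of $\mathcal E$ therefore has squared norm at most
$$C\omega_j^{-1}\int_0^\infty\frac{t^{1-\alpha}\log^2t}{(t-1)^2}\,dt\le C\omega_j^{-1}.$$
Column zero has squared norm $O(\log^2\Omega)$. Hence $\|\mathcal E\|_{HS}^2=o(k)$.

Now $\dot\Sigma\Sigma^{-1}=L+M$, where $M=\mathcal E^*\Phi\Sigma^{-1}$. As $\Phi\Sigma^{-1/2}$ is an isometry and $\Sigma^{-1}$ is bounded,
$$\|M\Sigma^{1/2}\|_{HS}^2+\|M\|_{HS}^2=o(k).$$
The score of the block is $\frac12\delta\{(L+M)Z\}$, and its variance is $\frac12\operatorname{tr}\{(L+M)^2\}\sim k/2$. Applying (3.4) to the field $MZ$ proves the last assertion. □

We use a weighted van Trees inequality [compare Gill and Levit (1995)]. Let $\mathcal F$ be a sub-$\sigma$-field of $\sigma(Z)$ containing the data, and let $g\ge0$ be bounded and $\mathcal F$-measurable. We may restrict $\check\alpha$ to $[0,2]$. Put $h=rk^{-1/2}$ and $p(u)=h^{-1}\cos^2(\pi u/2h)$ on $[-h,h]$, so that $\int p'^2/p=\pi^2/h^2$. Integrating the derivative of $p(u)E_u\{(\check\alpha-\alpha-u)g\}$ gives
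$$\int pE_ug\,du=\int E_u\big[(\check\alpha-\alpha-u)\,g\,\{pE_u(S\mid\mathcal F)+p'\}\big]\,du.$$
By the Cauchy–Schwarz and Minkowski inequalities,
$$\mathcal R_k(r)^{1/2}\ge\frac{\inf_uE_ug}{k^{-1/2}\sup_u\|gE_u(S\mid\mathcal F)\|_2+\pi\|g\|_\infty/r}.\tag{3.5}$$
Take $g=1$. By Lemma 3.2, the choices $\mathcal F=\sigma(Z)$ and $\mathcal F=\sigma(\xi)$ prove (i) and (ii).

For (iii), take $\mathcal F=\sigma(\Delta,I_1,\dots,I_k)$. By Lemma 3.2 it suffices to show that $\Gamma=E\{\delta(V_0)\mid\mathcal F\}$ satisfies $E\Gamma^2=o(k)$. Define
$$V_1=\sum_{j\ge1}\ell_j\varepsilon_j\xi_j(\xi_j\partial_{\eta_j}-\eta_j\partial_{\xi_j}).$$
The field
$$\Delta V_0+V_1=\sum_{j\ge1}\ell_j\xi_j\{(\Delta-\varepsilon_j\eta_j)\partial_{\xi_j}+\varepsilon_j\xi_j\partial_{\eta_j}\}$$
annihilates $\Delta$ and, by (3.2), every $I_j$. So $\delta(\Delta V_0+V_1)=\Delta\delta(V_0)+\delta(V_1)$ is orthogonal to all smooth compactly supported functions of these variables. Therefore
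$$\Delta\Gamma=-E\{\delta(V_1)\mid\mathcal F\}.$$
Since $\alpha>1$, (3.4) gives $E\delta(V_1)^2\le C\sum\ell_j^2\varepsilon_j^2=o(k)$. Also $\delta(V_0)$ depends only on $\xi$, and so is independent of $\Delta$. Thus, for every $t>0$,
$$E\Gamma^2\le t^{-2}E\delta(V_1)^2+P(|\Delta|\le t)E\delta(V_0)^2\le t^{-2}o(k)+Ctk.$$
Let $k\to\infty$ and then $t\to0$. □

**3.2. Proof of Theorem 2.2.** The loss is bounded, so we may use the independent law of Lemma 3.1. Write $\alpha$ for $\alpha+u$. By scale invariance, suppose that $\xi_j$ and $\eta_j$, $j\ge1$, have unit variance. Put
$$\tau_j=(j/k)^{1-s},\qquad U_1=k^{-1/2}\sum_{j\ge1}\tau_j\eta_j,\qquad U_2=k^{-1/2}\sum_{j\ge1}y_j\eta_j/\tau_j.$$
Both $U_1$ and $U_2$ have bounded variance, because $|1-\alpha|<1$. Outside an event of probability $o(k^{-1})$, all of $\Delta,\xi_j,\eta_j,U_1,U_2$ are at most $\log k$ in modulus, and $|\Delta|\ge k^{-2}$.

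Let $\zeta_j$ equal $\xi_j^2$ in case (a), $\xi_j^2+\eta_j^2$ in cases (b) and (c), and $\eta_j^2$ in case (d). We claim that, outside the exceptional event,
$$\omega_j^{1+\alpha}Q_j=\zeta_j+e_j,\qquad\max|e_j|=o(1),\qquad\sum y_je_j=O(\log^2k).\tag{3.6}$$

In case (a), $e_j=0$. In case (b), $e_j=\eta_j'^2-\eta_j^2$, where $\eta_j'=\eta_j-k^{-1/2}U_1/\tau_j$. Here (3.6) follows from $k^{-1/2}/\tau_j\le k^{-\min(\alpha,1)/2}$ and
$$\sum y_je_j=-2U_1U_2+U_1^2k^{-1}\sum y_j\tau_j^{-2}.$$
In case (c), $e_j=(\eta_j-\Delta/\varepsilon_j)^2-\eta_j^2$, and a large $q$ ensures that $\varepsilon_j\ge k^2$. In case (d), a large $q$ ensures that $\varepsilon_j\le k^{-6}$, and then (3.2) gives
$$R_j=|\Delta|-\operatorname{sgn}(\Delta)\varepsilon_j\eta_j+O(k^3\varepsilon_j^2).$$
Since $\varepsilon_1/\varepsilon_k\le k$, we obtain $|R_j-\bar R|/\varepsilon_j=|\eta_j'|+O(k^{-2})$, and the calculation for (b) applies. This proves (3.6).

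The $\zeta_j$ are independent chi-squared variables with $n=2/v$ degrees of freedom. With $b=a-\alpha$, equation (2.1) reads
$$G(b)\equiv k^{-1}\sum y_je^{by_j}(\zeta_j+e_j)=0.$$
For every $p$ we have $k^{-1}\sum|y_j|^p=O(1)$. Moment inequalities for independent sums therefore show that, outside a further event of probability $o(k^{-1})$, we have $|G(0)|\le k^{-2/5}$ and $G'(b)=n+o(1)$ uniformly in $|b|\le k^{-1/3}$. There,
$$\tilde\alpha-\alpha=-\{1+o(1)\}(nk)^{-1}\sum y_j\zeta_j+O(k^{-1}\log^2k),$$
with nonrandom bounds on the error terms. The sum has mean zero and variance asymptotic to $2nk$. Hence $kE(\tilde\alpha-\alpha)^2\to2/n=v$. □

**3.3. Proof of Theorem 2.3.** The value $\chi_\nu(t)$ is the mean of $\frac12|te^{i\theta}-\nu|^2-1$ under the angular density proportional to $e^{t\nu\cos\theta}$. So it is jointly continuous, even in $\nu$, and at most $1+t^2+\nu^2$ in modulus. It follows that $\iota$ is continuous.

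Conditioning reduces variance, so $\iota(\nu)\le1$, with strict inequality for $\nu\ne0$. The covariance of $\chi_\nu(|\nu+N|)$ with $|\nu+N|^2$ is 2, and the latter has variance $4+4\nu^2$. Hence $\iota(\nu)\ge(1+\nu^2)^{-1}$. The stated constant thus lies in $(1,\infty)$.

By Lemma 3.1 we may suppose that, under $f_u$,
$$R_j=|\Delta+\sigma_jN_j|,\qquad\sigma_j=\sigma e^{-uy_j/2},$$
where the $N_j$ are independent copies of $N$, independent of $\Delta$. The variance of $\Delta$ converges to its value at $u=0$, and its score $S_0$ satisfies $ES_0^2=O(\log^2\Omega)=o(k)$.

For $\mathcal F=\sigma(\Delta,R_1,\dots,R_k)$, the score in this model satisfies
$$E(S\mid\mathcal F)=S_0-\sum y_j\chi_{\Delta/\sigma_j}(R_j/\sigma_j).$$
Given $\Delta$, the terms of the sum are independent and centred. Take $g=\min\{1/\iota(\Delta/\sigma),K\}$. Then
$$k^{-1}\|gE_u(S\mid\mathcal F)\|_2^2\to E\{g^2\iota(\Delta/\sigma)\}\le Eg.$$
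Inequality (3.5) applies equally to this model and gives $\underline v\ge Eg$. Let $K\to\infty$.

For the upper bound, put $\nu=|\Delta|/\sigma$ and $n=\lfloor k^{1/2}\rfloor$, and let
$$\hat\nu=\Big(n^{-1}\sum_{j>k-n}R_j^2/\sigma^2-2\Big)_+^{1/2}.$$
Then $\hat\nu-\nu\to0$ in probability, and every moment of $\hat\nu$ is bounded. Recentre $y_1,\dots,y_{k-n}$ to obtain $y_j'$ with sum zero, and define
$$\hat u=-\{k\iota(\hat\nu)\}^{-1}\sum_{j\le k-n}y_j'\chi_{\hat\nu}(R_j/\sigma).$$

Condition on $(\Delta,\hat\nu)$, so that the summands are independent. The function $\theta\mapsto E\chi_{\hat\nu}(|\nu+e^{\theta/2}N|)$ has derivative $E\{(\chi_{\hat\nu}\chi_\nu)(|\nu+N|)\}=\iota(\nu)+o_p(1)$ at zero. On $|\theta|\le1$ its second derivative is bounded by a polynomial in $\nu$ and $\hat\nu$, as one sees by differentiating the normal density. Taylor expansion at $\theta=-uy_j$, with $\sum y_j'=0$ and $\sum y_j'y_j\sim k$, shows that the conditional mean of $\hat u$ is $u+o_p(k^{-1/2})$. Its conditional variance is $k^{-1}\{1/\iota(\nu)+o_p(1)\}$.

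After multiplication by $k$, the squared bias and the variance are bounded by a fixed polynomial in $\nu$ and $\hat\nu$, and so are uniformly integrable. Thus $kE_u(\hat u-u)^2\to E\{1/\iota(\nu)\}$, uniformly in $u$. Truncating $1+\hat u$ to $[0,2]$ completes the proof. □

**3.4. Proof of Theorem 2.4.** We need two elementary facts. First, splitting the integral at $|\lambda|=|\omega|/2$ gives
$$\int\langle\lambda\rangle^{-p}\langle\lambda+\omega\rangle^{-2}d\lambda\le C\langle\omega\rangle^{-p},\qquad0\le p\le2.\tag{3.7}$$
Second, for complex $w$ define
$$K_wx(t)=\int_{-1}^te^{iw(t'-t)}x(t')\,dt'.$$
Then $y=K_wx$ solves $y'+iwy=x$. If $\hat x(w)=0$, it vanishes at both endpoints, and so
$$\widehat{K_wx}(z)=i\hat x(z)/(z-w).\tag{3.8}$$

Put $W(z)=X(1)e^{iz}-X(-1)e^{-iz}-izF(z)$. For the path $e^{i\lambda t}$ this functional equals $2i\lambda\sin(\lambda+z)/(\lambda+z)$. Hence, by (3.7) with $p=\alpha-1$,
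$$E|W(\omega)|^2+E|W'(\omega)|^2\le C\langle\omega\rangle^{1-\alpha}.$$
The supremum of $|W|$ on a unit interval is at most the integral of $|W|+|W'|$ over that interval. Gaussian moment bounds and the Borel–Cantelli lemma now give, almost surely and for every $\epsilon>0$,
$$W(\omega)=O(|\omega|^{1-s+\epsilon}),\qquad|\omega|\to\infty.\tag{3.9}$$

Since $s>1$, the function $e^{iz}W(z)$ tends to zero along the real axis. It is $O(1+|z|)$ in the upper half-plane, and hence bounded there by the Phragmén–Lindelöf principle. It is therefore the Poisson integral of its boundary values, and tends to zero as $|z|\to\infty$. Thus
$$ize^{iz}F(z)=X(1)e^{2iz}-X(-1)+o(1),\qquad\operatorname{Im}z\ge0.$$
Almost surely $|X(1)|\ne|X(-1)|$. Reversing time or changing sign affects neither $I$, $J$ nor (3.9), so we may suppose that $X(-1)>|X(1)|$. Then $F$ has only finitely many zeros $w_1,\dots,w_n$ in the upper half-plane, counted with multiplicity.

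The function $e^{iz}F(z)$ is entire and belongs to the Hardy space of the upper half-plane. Its canonical factorization [Garnett (1981), Chapter II] therefore has no singular mass on the real axis, and reads
$$e^{iz}F(z)=\kappa e^{i\tau z}O(z)\prod_{l=1}^n\frac{z-w_l}{z-\bar w_l},\qquad|\kappa|=1,\quad\tau\ge0.$$
Here the outer factor is $O(z)=e^{iz}\hat Y(z)$, with $\hat Y$ as in (2.2). It is bounded, and positive on the imaginary axis. At $z=iy$, $y\to\infty$, the left side is asymptotic to $X(-1)/y$. This forces $\tau=0$ and $\kappa=1$, so that
$$\hat Y(z)=F(z)\prod_{l=1}^n\frac{z-\bar w_l}{z-w_l}.\tag{3.10}$$

By (3.8), each factor in (3.10) acts as $x\mapsto x+2(\operatorname{Im}w_l)K_{w_l}x$. So $Y$ is a well-defined function on $[-1,1]$, and $Y-X$ is continuously differentiable. It is real because $\hat Y(iy)$ is real.

On the real axis $F=O(\omega^{-1})$, and hence $\hat Y-F=O(\omega^{-2})$. At multiples of $2\pi$ we have $A(\omega)=-\omega^{-1}\operatorname{Im}W(\omega)=O(\omega^{-s+\epsilon})$. Consequently
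$$\omega^{2s}|J-J_Y|=O(\omega^{s-2+\epsilon})=o(\omega^{-1/2})$$
for small $\epsilon$, since $s<3/2$.

Finally, (3.10) recovers $F$ from $\hat Y$ and a finite list of zeros of $\hat Y$. There are only countably many such lists, so the conditional law is purely atomic. □

**3.5. Proof of Theorem 2.5.** Now $s\le1$. We shall reflect a pair of zeros of $F$ near $\pm\omega$. This preserves the periodogram and barely moves the path, but can change $J(\omega)$ greatly. The main task is to show that it cannot carry a set of substantial probability into one of small probability, uniformly in $\omega$.

Let $\mu$ be the law of $X$ on $\mathcal C=C[-1,1]$, and let
$$\mathcal D=\{w:|w-\omega-1-i|\le\tfrac12\},$$
with mirror image $\mathcal D'$ in the real axis. Throughout, $\omega$ is sufficiently large and constants do not depend on it. For $w\in\mathcal D\cup\mathcal D'$ and $x\in\mathcal C$, define
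$$T_wx=x+\frac{4\operatorname{Im}w}{\operatorname{Re}w}\operatorname{Re}(wK_wx).$$
If $\hat x(w)=0$, then also $\hat x(-\bar w)=0$. Partial fractions and (3.8) give
$$\widehat{T_wx}=\rho_w\hat x,\qquad\rho_w(z)=\frac{(z-\bar w)(z+w)}{(z-w)(z+\bar w)}.\tag{3.11}$$
So $T_w$ maps $\{x:\hat x(w)=0\}$ onto $\{x:\hat x(\bar w)=0\}$, with inverse $T_{\bar w}$. On that subspace it preserves the periodogram, since $|\rho_w|=1$ on the real axis.

**LEMMA 3.3.** *Let $G(\zeta)=\omega^sF(\omega+\zeta)$. For $|\zeta|\le4$, the covariance matrix of $(G(\zeta),G'(\zeta))$, viewed in $\mathbb R^4$, has eigenvalues in $[C^{-1},C]$. Moreover, $\sup_{|\zeta|\le3}|G(\zeta)|$ and the number $\mathcal N$ of zeros of $F$ in $\mathcal D'$ have bounded second moments.*

**PROOF.** A unit linear combination of the four coordinates has the form $\omega^s\operatorname{Re}\int X(t)p(t)e^{i\omega t}dt$, where $p(t)=(b_0+b_1t)e^{i\zeta t}$ and $|b_0|^2+|b_1|^2=1$. Its variance is
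$$\tfrac14\omega^{2s}\int\big|\hat p(\omega+\lambda)+\overline{\hat p(\omega-\lambda)}\big|^2f(\lambda)\,d\lambda.$$
As $|\hat p(\lambda)|\le C\langle\lambda\rangle^{-1}$, the upper bound follows from (3.7). For the lower bound, restrict the integral to $|\lambda+\omega|\le1$. There the second term is $O(\omega^{-1})$, while $\int_{-1}^1|\hat p|^2$ is bounded below by compactness.

The bound on the supremum follows because $|G|^2$ is subharmonic. By Jensen's formula,
$$\mathcal N\log2\le\log\sup_{|\zeta|\le3}|G(\zeta)|-\log|G(1-i)|,$$
and the right side has bounded second moment. □

Let $\mu_w$ be the conditional law of $X$ given $F(w)=0$. It is centred Gaussian, with Cameron–Martin space $H_w=\{h\in H:\hat h(w)=0\}$.

**LEMMA 3.4.** *There is $\theta\in(0,1)$ such that $\mu_w(T_w^{-1}\mathcal U)\le C\mu_{\bar w}(\mathcal U)^\theta$ for all $w\in\mathcal D$ and all Borel sets $\mathcal U\subset\mathcal C$.*

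**PROOF.** Let $w\in\mathcal D\cup\mathcal D'$, and let $y_\lambda$ be the image of $e^{i\lambda t}$ under $K_w$. Direct integration and the differential equation give
$$|y_\lambda|\le C\langle\lambda+\omega\rangle^{-1},\qquad|y_\lambda'|\le C(\omega+|\lambda|)\langle\lambda+\omega\rangle^{-1}.$$
We combine these with (3.1) and the interpolation inequality
$$\|y\|_H\le C\|y\|_{L^2}^{1-s}\|y\|_{H^1}^s.\tag{3.12}$$
As an operator on the complexification of $H$, $K_w$ then satisfies
$$\|K_w\|_{HS}^2=\int\|y_\lambda\|_H^2f(\lambda)\,d\lambda\le C\int\frac{1+\omega^{2s}\langle\lambda\rangle^{-2s}}{\langle\lambda+\omega\rangle^2}\,d\lambda\le C.$$
The last step is (3.7) with $p=2s$, and it requires $\alpha\le1$.

Thus $T_w$ and $T_{\bar w}$ differ from the identity on $H$ by operators of bounded Hilbert–Schmidt norm. Regard $T_w$ as an isomorphism from $H_w$ to $H_{\bar w}$. Then $T_w^*T_w$ has an orthonormal eigenbasis $(e_l)$, with eigenvalues satisfying
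$$C^{-1}\le\lambda_l\le C,\qquad\sum(\lambda_l-1)^2\le C.$$
The vectors $e_l'=\lambda_l^{-1/2}T_we_l$ form an orthonormal basis of $H_{\bar w}$. For independent real standard normal variables $g_l$, the series $\sum g_le_l'$ has law $\mu_{\bar w}$, and $\sum\lambda_l^{1/2}g_le_l'$ has law $\mu_w\circ T_w^{-1}$. By Kakutani's theorem the second law has a density with respect to the first. The $(1+t)$th moment of that density is
$$\prod_l\lambda_l^{-t/2}\{1-t(\lambda_l-1)\}^{-1/2}.$$
For a sufficiently small fixed $t>0$, the logarithm of each factor is $O\{(\lambda_l-1)^2\}$, so the product is bounded. Hölder's inequality gives the result with $\theta=t/(1+t)$. □

The next lemma allows the zero to be chosen after seeing the path.

**LEMMA 3.5.** *For an open set $\mathcal U\subset\mathcal C$, let*
$$\mathcal U^*=\{x:\hat x(w)=0\text{ and }T_wx\in\mathcal U\text{ for some }w\in\mathcal D\}.$$
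*Then $\mu(\mathcal U^*)\le C\mu(\mathcal U)^{\theta/8}$.*

**PROOF.** The set $\mathcal U^*$ is a countable union of closed sets, because $\mathcal D$ is compact. Let $p(w)$ be the density of $\omega^sF(w)$ at zero, so that $p(w)\asymp1$ by Lemma 3.3. The weighted Kac–Rice formula for smooth nondegenerate Gaussian fields [Azaïs and Wschebor (2009), Theorem 6.4 and Proposition 6.5] states that
$$E\sum_{w\in\mathcal D:\,F(w)=0}\varphi(w,X)=\int_{\mathcal D}p(w)\int|\omega^s\hat x'(w)|^2\varphi(w,x)\,\mu_w(dx)\,dw$$
for bounded continuous $\varphi$, where $dw$ denotes area. Both sides are integrals against finite measures, so the identity extends to bounded Borel $\varphi$. It also holds on $\mathcal D'$.

By Lemma 3.3, under $\mu_w$ the Gaussian variable $\omega^s\hat x'(w)$ has bounded fourth moment and bounded planar density. Taking $\varphi=1_{\mathcal U}(T_wx)$, and using Cauchy–Schwarz and Lemma 3.4, we get
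$$\mu(\mathcal U^*)\le C\int_{\mathcal D}\mu_w(T_w^{-1}\mathcal U)^{1/2}dw\le C\int_{\mathcal D'}\mu_w(\mathcal U)^{\theta/2}dw.\tag{3.13}$$

The density bound gives $\mu_w\{|\omega^s\hat x'(w)|^2\le t\}\le Ct$. Choosing $t$ to be a small multiple of $\mu_w(\mathcal U)$ shows that
$$\int_{\mathcal U}|\omega^s\hat x'(w)|^2\,\mu_w(dx)\ge C^{-1}\mu_w(\mathcal U)^2.$$
Now apply the Kac–Rice formula on $\mathcal D'$ with $\varphi=1_{\mathcal U}(x)$. This yields
$$\int_{\mathcal D'}\mu_w(\mathcal U)^2dw\le CE\{\mathcal N1_{\mathcal U}(X)\}\le C\mu(\mathcal U)^{1/2}.$$
Together with (3.13) and Hölder's inequality, this proves the lemma. □

Suppose that the limit superior in Theorem 2.5 is finite with positive probability. By inner regularity there are a constant $L$ and a compact set $\mathcal S\subset\mathcal C$, with $\mu(\mathcal S)=p_0>0$, on which the normalized error is at most $L$ for all $\omega$ beyond a fixed value. For such $\omega$,
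$$\omega^{2s}|J_x(\omega)-J_y(\omega)|\le2L\quad\text{whenever }x,y\in\mathcal S\text{ have the same periodogram.}\tag{3.14}$$

Choose a smooth complex function $b$ on $[-1,1]$ with $\hat b(0)=1$ and $\hat b(1+i)=0$. Put
$$h_\omega(t)=2\omega^{-s}\operatorname{Re}\{b(t)e^{-i\omega t}\},\qquad X^*=X+Mh_\omega,$$
where the constant $M$ will be fixed shortly. Then $\|h_\omega\|_\infty\to0$, and $\|h_\omega\|_H\le C$ by (3.12). The Cameron–Martin formula and Cauchy–Schwarz give
$$P(X^*\in\mathcal B)\le C_M\,\mu(\mathcal B)^{1/2}\quad\text{for all Borel sets }\mathcal B.\tag{3.15}$$

Uniformly in $|\zeta|\le3$,
$$M^{-1}\omega^s\widehat{X^*}(\omega+\zeta)=\hat b(\zeta)+O(\omega^{-1})+M^{-1}G(\zeta).$$
If the last two terms are uniformly small, Rouché's theorem supplies a zero $w\in\mathcal D$ of $\widehat{X^*}$ with $w-\omega$ close to $1+i$. By (3.11), $\rho_w(\omega)$ is then close to $(1-i)/(1+i)=-i$. Reflection thus turns a normalized Fourier coefficient near 1 into one near $-i$. By Lemma 3.3 we can therefore fix $M$, with $M^2>4L$, so that for all large $\omega$ the following holds with probability at least $1-p_0/2$: some zero $w\in\mathcal D$ of $\widehat{X^*}$ satisfies
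$$\omega^{2s}J_{X^*}(\omega)\ge\tfrac34M^2,\qquad\omega^{2s}J_{T_wX^*}(\omega)\le\tfrac14M^2.$$
On this event, (3.14) prevents $X^*$ and $T_wX^*$ from both lying in $\mathcal S$.

On the other hand, the operators $K_w$ are uniformly bounded in the supremum norm, and $\|K_wx\|_\infty=O(\omega^{-1})$ for each smooth $x$. By compactness, $\|K_wx\|_\infty\to0$ uniformly in $x\in\mathcal S$ and $w\in\mathcal D$. Let $\mathcal S_\epsilon$ be the open $\epsilon$-neighbourhood of $\mathcal S$. For large $\omega$, the event $X\in\mathcal S$ then implies that both $X^*$ and $T_wX^*$ lie in $\mathcal S_\epsilon$.

So, with probability at least $p_0/2$, one of these two paths lies in the open set $\mathcal U=\mathcal S_\epsilon\setminus\mathcal S$. By (3.15) and Lemma 3.5,
$$p_0/2\le P(X^*\in\mathcal U\cup\mathcal U^*)\le C_M\{\mu(\mathcal U)^{1/2}+\mu(\mathcal U)^{\theta/16}\}.$$
The constant depends on neither $\epsilon$ nor $\omega$, and $\mu(\mathcal U)\to0$ as $\epsilon\to0$. This contradiction proves the first assertion.

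For the second, realize the conditional law of $X$ given $I$ as the law of $\Xi(I,U)$, where $\Xi$ is measurable and $U$ is uniform and independent of $X$. If atoms occurred with positive probability, then $P\{\Xi(I,U)=X\}>0$. By Fubini's theorem the same would hold for some fixed value $u_0$ of $U$. The functionals $\Psi_\omega(I)=J_{\Xi(I,u_0)}(\omega)$ would then contradict the first assertion. □
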